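# THE MAXIMUM MEAN SQUARED ERROR OF R-ESTIMATORS OF LOCATION IN LÉVY NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Collins and Wiens found the minimum information distribution $F_0$ in a Lévy neighbourhood, and showed that the M- and R-estimators efficient at $F_0$ both have maximum asymptotic variance $1/I(F_0)$. We ask what happens when the maximum over the neighbourhood is taken before the sample size tends to infinity. We work under their conditions, with continuous symmetric errors and the usual truncation of unbounded losses. The M-estimator remains minimax, but the R-estimator does not. Its limiting maximum normalized mean squared error is exactly $\kappa/I(F_0)$, where $\kappa\approx1.3325$ is the largest second moment obtainable by rounding a standard normal variable to a grid $h\mathbb Z$. The constant depends neither on the centre nor on the positive size of the neighbourhood, and no choice of positive monotone scores improves it. For the loss $|x|^\alpha$, the R-estimator is asymptotically minimax if and only if $\alpha\le1$. Adding suitable vanishing noise to the data restores the minimax property.

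*Key words and phrases.* Robust estimation, Lévy neighbourhood, R-estimators, minimax risk, uniformity, rounding.

## 1. INTRODUCTION AND SUMMARY

Suppose that $X_1,\dots,X_n$ are independent with distribution $F(x-\theta)$. Here $F$ is an unknown member of the class $\mathcal S$ of continuous symmetric distributions in the Lévy neighbourhood
$$\mathcal P_{\varepsilon,\delta}(G)=\{F: G(x-\delta)-\varepsilon\le F(x)\le G(x+\delta)+\varepsilon\text{ for all }x\},$$
with $0\le\varepsilon<\frac12$, $\delta\ge0$ and $\varepsilon+\delta>0$. Let $F_0$ minimize Fisher information in the neighbourhood, and put $I_0=I(F_0)$, $\sigma_0=I_0^{-1/2}$. We assume that $F_0$ has the form obtained by Collins and Wiens (1989); see A)–C) in Section 3. For normal or logistic $G$, this places no further restriction on $\varepsilon$ and $\delta$.

In the theory of Huber (1964), an estimator is minimax if its asymptotic variance is at most $\sigma_0^2$ at every $F$. Jaeckel (1971) established this property for R-estimators under gross errors. Collins (1983) did so for Kolmogorov neighbourhoods of the normal, and Collins and Wiens (1989) for Lévy neighbourhoods, where they also showed that it fails for L-estimators. See Sacks and Ylvisaker (1982) for counterexamples in other models, and Wiens (1990) for general conditions.

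All of these results hold $F$ fixed as $n\to\infty$. A guarantee for a large sample from an unknown $F$ requires the opposite order. By a *loss* we mean a continuous non-decreasing function $\ell$ on $[0,\infty)$ with $\ell(0)=0$. Put
$$\overline R(T,\ell)=\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\theta,\,F\in\mathcal S}E\min\{K,\ell(\sqrt n\,|T_n-\theta|)\}.\tag{1.1}$$
Define $\underline R$ in the same way with $\liminf$, and write $R$ when the two agree. With $Z$ standard normal, the local asymptotic minimax theorem of Hájek (1972), applied at $F_0$, gives
$$\underline R(T,\ell)\ge E\ell(\sigma_0|Z|)\tag{1.2}$$
for all estimators, randomized or not. We call $T$ *uniformly minimax* for $\ell$ if $R(T,\ell)$ equals this bound.

For Huber's M-estimator under symmetric gross errors, the order of the operations is immaterial (Rieder, 2014, Section 6). A Lévy neighbourhood, however, contains finely rounded distributions, and an R-estimator is essentially confined to the Walsh averages $(X_i+X_j)/2$. It therefore inherits the rounding. We determine the exact cost of this.

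Let $g_h(z)$ be the multiple of $h$ nearest to $z$, and put
$$\kappa(h)=Eg_h(Z)^2=2h^2\sum_{k\ge1}(2k-1)\bar\Phi\big((k-\tfrac12)h\big),\qquad \kappa=\max_{h>0}\kappa(h),\tag{1.3}$$
where $\bar\Phi=1-\Phi$. Numerically, $\kappa\approx1.3325$, attained near $h=2.33$. Our main result, Theorem 4, is that the R-estimator efficient at $F_0$ has
$$R(T^R,x^2)=\kappa/I(F_0).$$
It is uniformly minimax for every concave loss, and for no power $x^\alpha$ with $\alpha>1$.

The main work is to show that no fine structure of $F$ is worse than rounding. In Section 2 we solve the extremal problem to which this reduces. Its constraints are properties of the variance of the number of points in a sliding window, a quantity familiar in the study of point patterns (Torquato and Stillinger, 2003).

In Section 3 we carry out the reduction, and prove a matching lower bound for all estimators whose values are Walsh averages. We also show that the M-estimator and a randomized R-estimator are uniformly minimax. Finally, in small neighbourhoods of the normal, an L-estimator has smaller quadratic risk (1.1) than every R-estimator with positive monotone scores.

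## 2. THE LEAST FAVOURABLE FINE STRUCTURE

Let $\mathcal N$ be the class of non-decreasing $N:(0,\infty)\to[0,\infty)$ for which the even function $v(s)=2\int_0^{|s|}N-s^2$ satisfies
$$v\ge0,\qquad v(t+b)+v(t-b)-2v(t)\ge-2v(b)\quad\text{for all }t,b.\tag{2.1}$$
Put $g(z)=\inf\{s>0:N(s)>z\}$ for $z\ge0$. In Section 3, $N$ counts close pairs of observations, and $g(|Z|)$ bounds the standardized error of the R-estimator.

Since $v\geq 0$, we have $N(s)\ge s/2$ and $g(z)\le2z$. By Young's equality,
$$d(z)^2:=\min_{s\ge0}\{(z-s)^2+v(s)\}=z^2-2\int_0^zg,\tag{2.2}$$
with the minimum attained at every $s\in[g(z-),g(z)]$. Being the distance from $(z,0)$ to the graph of $\sqrt v$, the function $d$ is 1-Lipschitz.

Write
$$p(z)=2\varphi(z),\qquad r=\sqrt2,\qquad\omega(z)=(z^2-2)p(z),$$
where $\varphi=\Phi'$. By (2.2), $g^2-z^2=d^2-v(g)-z(d^2)'$ almost everywhere. An integration by parts gives
$$\int_0^y(g^2-z^2)p=-\int_0^y[\omega d^2+v(g)p]-yp(y)d(y)^2.\tag{2.3}$$

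Rounding corresponds to $N=(k+\frac12)b$ on $(kb,(k+1)b)$. Then $g=g_b$, the function $d$ is $d_b(z)=\operatorname{dist}(z,b\mathbb Z)$, and $v$ is the $b$-periodic extension $v_b$ of $t(b-t)$. From (2.3) we get $\kappa(b)=U(b)-W(b)$, where
$$U(b)=1-\int_0^b\omega d_b^2=2b^2\bar\Phi(b/2)+E(Z^2-b^2)_+,\qquad W(b)=\int_b^\infty\omega d_b^2.$$
Here $E(Z^2-b^2)_+=2b\varphi(b)-2(b^2-1)\bar\Phi(b)$. The numerical statements below require only finitely many values of $\varphi$ and $\Phi$.

**LEMMA 1.**

i) $\kappa>1.3324$.

ii) $U$ increases up to a point of $(2.22,2.24)$ and then decreases. Moreover $U<1.3630$ everywhere, and $U<\kappa$ outside $(1.88,2.57)$.

iii) $\rho(b)=W(b)/(4\bar\Phi(b))$ is increasing for $b\ge1.76$.

*Proof.* For i), $\kappa(2.34)\approx1.33246$. For ii), we have
$$U'(b)=b^2\varphi(b/2)\Big[4\int_{1/2}^1e^{-b^2(y^2-1/4)/2}dy-1\Big],$$
and the bracket is decreasing. We find $U'(2.22)\approx.0063$ and $U'(2.24)\approx-.0045$, with $U'<.007$ in between. Also $U(2.22)\approx1.36279$, $U(1.88)\approx1.3311$ and $U(2.57)\approx1.3314$.

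For iii), write
$$\rho(b)=\tfrac12E[Z^2-b^2\mid Z>b]-\sum_{c=3/2,\,5/2,\dots}c\,b^2\,\bar\Phi(cb)/\bar\Phi(b).$$
The conditional density of $Z^2-b^2$ is proportional to $e^{-y/2}(y+b^2)^{-1/2}$. This has increasing likelihood ratio in $b$, so the first term increases. Since $x\le\varphi(x)/\bar\Phi(x)\le x+1/x$, each term of the sum has logarithmic derivative at most $3/b-5b/4<0$. □

**THEOREM 1.** For every $N\in\mathcal N$:

i) $E\ell(g(|Z|))\le E\ell(|Z|)$ for every concave loss $\ell$;

ii) $Eg(|Z|)^2\le\kappa$.

*Proof.* For i), use $\ell(g)\le\ell(z)+\ell'(z)(g-z)$. The function $\ell'p$ decreases to zero, and so is a mixture of indicators of intervals $(0,y)$. By (2.2), $\int_0^y(g-z)\le0$. Fubini's theorem applies because $|g-z|\ell'(z)\le\ell(z)$.

For ii), suppose that $\Psi=\int_0^\infty g^2p>\kappa$. We show that $g$ must be close to a rounding map, and then that its departure from rounding loses more in the centre than it gains in the tail.

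Put $a=r+d(r)\in[r,2r]$. Then $d(r)=d_a(r)$ and $g(r)\le a$. The Lipschitz property gives $d\le d_a$ on $[0,r]$, and
$$\Lambda(z):=d(z)^2-(a-z)^2\ge0\quad\text{on }[r,a].$$
By (2.3),
$$\Psi\le U(a)-D_1-D_2-\int_a^\infty\omega d^2,\tag{2.4}$$
where
$$D_1=\int_0^r[\omega(d^2-d_a^2)+v(g)p]=\int_0^r(g_a^2-g^2)p,\qquad D_2=\int_r^a[\omega\Lambda+v(g)p].$$
All three subtracted terms are non-negative. Lemma 1 therefore gives
$$1.88<a<2.57,\qquad D:=D_1+D_2<.0306.\tag{2.5}$$
Let $b$ minimize $v$ on $[g(r),a]$, and put
$$c^2=v(b),\qquad\eta=2\int_0^{a/2}g=2\int_{a/2}^r(a-g),\qquad\Delta=2\eta+3c^2.$$
The two expressions for $\eta$ agree because $d(r)=d_a(r)$.

*Step 1: $D_1\ge.21\eta$.* We have $p(r)>.2935$, and $-p'\ge.415$ on $[.94,r]$. Hence the average of $p$ over $[a/2,r]$ is at least $p_1=.586-.104a$. With $m=g(a/2)$, Chebyshev's inequality for monotone functions gives
$$\int_{a/2}^r(a^2-g^2)p\ge(a+m)p_1\eta/2.$$

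Next, $p(z)\le.92-.42z$ on $[0,1.3]$. To see this, use the tangent at $.65$ on $[0,1]$, and convexity on $[1,1.3]$. On $[0,a/2]$ we have $p\ge p_1$ and $g\le\min(m,2z)$. So, with $z_0=(.92-p_1)/.84$,
$$gp\le mp_1+2z(p-p_1)\le mp_1+.84z_0^2-.84(z-z_0)^2.$$
On this interval $g$ is a mixture of indicators of intervals $[y,a/2]$. On each of these, the average of $(z-z_0)^2$ is at least $(a/2-z_0)^2/4$. Multiplying by $g$ and integrating, we obtain
$$D_1\ge\tfrac12\eta\,[ap_1-.84z_0^2+.21(a/2-z_0)^2].$$
The bracket is a concave quadratic in $a$, with values $.4204$ and $.4567$ at $1.88$ and $2.57$. This proves the claim.

*Step 2: $D\ge.06\Delta$.* Put $L=a-r\in(.465,1.156)$, and let
$$r+x=\sup\{z\in[r,a]:g(z)\le a\}.$$
Since $\Lambda'=2(a-g)$, the function $\Lambda$ is concave, with maximum $\gamma=\Lambda(r+x)$. If $x<L$, then (2.2) gives $v(a)=\gamma$. If $x=L$, it gives $v(g(a-))\le\gamma$. In either case $c^2\le\gamma$. Since $g$ is monotone and $\Lambda(r)=0$,
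$$\eta\ge(a-g(r))(r-L),\qquad c^2\le\gamma\le2x(a-g(r))\le\frac{2x\eta}{r-L}.\tag{2.6}$$

The function $(z+r)p(z)$ is convex for $z\ge r$. Its tangent at $2.31$ shows that
$$\omega(r+y)\ge.42y(1.38-y),\qquad0\le y\le L.$$
Now $\Lambda$ lies above the triangle with base $[r,a]$ and apex $(r+x,\gamma)$. Hence
$$\int_r^a\omega\Lambda\ge.035\gamma L[2.76(x+L)-x^2-xL-L^2]\ge.035\gamma L^2(2.76-L)\ge\gamma(.1L-.041).$$
The last inequality holds at $L=1.156$, and so for smaller $L$, because $.035L^2(2.76-L)$ has slope less than $.1$. Also $v(g)\ge c^2$ on $[r,r+x)$. Thus, with $\Pi(x)=\int_r^{r+x}p$,
$$D\ge.21\eta+[.1L-.041+\Pi(x)]c^2.$$

By (2.6), the claim follows if
$$x[.221-.1L-\Pi(x)]\le.045(r-L)\tag{2.7}$$
for $0\le x\le1.156$ and $.465\le L\le1.156$. This is linear in $L$, so only the two end values need be checked. The function $\Pi$ is concave and increasing, with $\Pi(.25)>.061$, $\Pi(.5)>.1$ and $\Pi(1)>.14$. Therefore
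$$\Pi(x)\ge\min(.244x,\ .022+.156x,\ .06+.08x,\ .14).$$
Maximizing the resulting quadratics bounds the left side of (2.7) by $.0410$ at $L=.465$, and by $.0114$ at $L=1.156$. The right side exceeds $.0427$ and $.0116$ respectively.

*Step 3: $b$ is close to $a$.* Put $\beta=a-b$. By (2.6), $\eta\ge\beta(2r-a)$, so (2.5) and Step 1 give $\beta<.57$. By (2.2),
$$c^2\ge d(r)^2-(r-b)^2=\beta(a+b-2r).$$
Together with Step 2, these give
$$.51>\Delta\ge\beta(4a-2r-3\beta)\ge\beta(4.69-3\beta).$$
It follows that
$$\beta<.12,\qquad b>1.76,\qquad\Delta\ge4\beta.\tag{2.8}$$

*Step 4: the tail.* We claim that
$$\int_a^\infty\omega d^2\ge W(b)-4\bar\Phi(b)\Delta.\tag{2.9}$$
Put $u=v-v_b$, and let $0\le t\le b$. By (2.2),
$$v(t)\ge d(a/2)^2-(a/2-t)^2=t(a-t)-\eta.$$
Convexity of $v(t)+t^2$ gives $v(t)\le t(b-t)+c^2$. Hence $-\eta\le u\le c^2$ on $[-b,b]$. By (2.1), the second differences of $u$ with step $b$ are at least $-2c^2$. Summing them gives, for $k\ge1$,
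$$u(t+kb)\ge(k+1)u(t)-ku(t-b)-k(k+1)c^2\ge-e_k\Delta,$$
where $e_k=k(k+2)/3$.

We deduce that
$$d(z)^2\ge d_b(z)^2-\frac{2d_b(z)}b\,e_k\Delta,\qquad kb\le z\le(k+1)b.\tag{2.10}$$
This is clear if $s=g(z)$ lies outside that interval. Otherwise, let $\zeta=d_b(z)$ and $t$ be the distances of $z$ and $s$ from the endpoint nearest $z$. Put $\lambda=2\zeta/b\le1$. Since $v\ge0$,
$$d(z)^2\ge(\zeta-t)^2+\lambda[t(b-t)-e_k\Delta]=\zeta^2+(1-\lambda)t^2-\lambda e_k\Delta,$$
which proves (2.10).

By (2.8), the right side of (2.10) is non-positive on $[b,a]$. So (2.9) follows if $\sum e_kw_k\le4\bar\Phi(b)$, where $w_k=(2/b)\int_{kb}^{(k+1)b}\omega d_b$. The identity $\int_y^\infty(z-y)\omega=2y\bar\Phi(y)$ gives
$$w_1=4\bar\Phi(b)-12\bar\Phi(3b/2)+8\bar\Phi(2b),\qquad w_k\le4k\bar\Phi(kb).$$
As $b^2>3$, we have $\bar\Phi(kb)\le e^{-3(k^2-9/4)/2}\bar\Phi(3b/2)$ for $k\ge2$. Hence
$$8\bar\Phi(2b)+\sum_{k\ge2}e_kw_k<3\bar\Phi(3b/2),$$
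and (2.9) is proved.

*Step 5: conclusion.* The left side of (2.9) is also non-negative. By (2.4) and Step 2,
$$\Psi\le U(a)-.06\Delta-4\bar\Phi(b)(\rho(b)-\Delta)_+\le U(a)-\min\{.06,4\bar\Phi(b)\}\rho(b).\tag{2.11}$$
If $b\ge2.24$, then $4\bar\Phi(b)<.06$ and $U(a)\le U(b)$, so that $\Psi\le U(b)-W(b)\le\kappa$. If $1.76<b<2.24$, we use $a<b+.12$ and the monotonicity in Lemma 1 on each of the four intervals of Table I. In each, $\Psi<1.3324$. Both cases contradict $\Psi>\kappa$. □

## 3. MAXIMUM RISKS OF M-, R- AND L-ESTIMATORS

From now on we assume:

**A)** $G$ is continuous and symmetric, $\varepsilon+\delta>0$ and $I_0<\infty$. The distribution $F_0$ is symmetric with positive density $f_0$, and $\psi_0=-f_0'/f_0$ is continuous and piecewise continuously differentiable.

**B)** There are $0<x_1\le x_2\le\infty$ such that $F_0(x)=G(x-\delta)-\varepsilon$ on $[x_1,x_2]$. The right-continuous version of $\psi_0'f_0$ is non-negative and non-increasing on $[0,\infty)$, constant on $[0,x_1)$, and zero on $[x_2,\infty)$.

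**C)** If $\varepsilon=0$, the minimum information in $\mathcal P_{0,\delta'}(G)$ tends to $I_0$ as $\delta'\uparrow\delta$.

These hold for the solutions in Theorems 1 and 2 of Collins and Wiens. In the numbering of their report, B) follows from (3.7)–(3.9), and C) from the formulas in Remarks 3, 4 and 6. In particular, all $\varepsilon,\delta$ are covered if the score $\xi=-G''/G'$ is twice continuously differentiable off zero, $\xi(0+)\ge0$, and $2\xi'-\xi^2$ is strictly decreasing on $(0,\infty)$. The $t$ distributions are covered for sufficiently large $\varepsilon$.

Let $H_0$ and $q_0$ be the distribution and quantile functions of $|X|$ under $F_0$. Integration by parts gives $\int\psi_0'dF_0=I_0$.

We begin with the M-estimator $T^M$, a root of $\sum\psi_0(X_i-t)=0$. Here Huber's argument needs only a compactness step.

**THEOREM 2.** Under A) and B), $T^M$ is uniformly minimax for every loss.

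*Proof.* Take $\theta=0$ and any $F_n\in\mathcal S$. Along a subsequence, $|X|$ converges in law to some $Y\in[0,\infty]$. Since $G$ is continuous, $P(Y\ge x)\le1-H_0(x)$ for finite $x\in[x_1,x_2]$.

The variables $\psi_0(X)^2$ are uniformly integrable. Indeed they are bounded if $x_2<\infty$, and otherwise their tails are dominated by that under $F_0$. Thus $n^{-1/2}\sum\psi_0(X_i)$ is asymptotically $N(0,A)$, with $A=E\psi_0(Y)^2$.

The function $\psi_0'(|x|)$ is lower semicontinuous. Approximating it from below by continuous functions of compact support shows that, for $t>0$ and any $B<E\psi_0'(Y)$,
$$n^{-1/2}\sum[\psi_0(X_i)-\psi_0(X_i-t/\sqrt n)]\ge tB$$
with probability tending to one.

The function $2\psi_0'-\psi_0^2$ has differential $2\,d(\psi_0'f_0)/f_0$. On $[0,\infty)$ it is therefore non-increasing, and decreases only on $[x_1,x_2]$. Hence $2E\psi_0'(Y)-A\ge I_0$, so $E\psi_0'(Y)$ is positive and at least $(AI_0)^{1/2}$. By symmetry,
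$$\limsup P(\sqrt n|T_n^M|>t)\le2\bar\Phi(t/\sigma_0).$$
Integrate with respect to the truncated loss and use (1.2). □

Now take scores $0<a_n(1)\le\dots\le a_n(n)$, and put $a_n(0)=0$. Let $R_i(t)$ be the rank of $|X_i-t|$. Away from the Walsh averages,
$$S_n(t):=\sum_ia_n(R_i(t))\operatorname{sgn}(X_i-t)=2\sum_{i\le j}[a_n(j-i+1)-a_n(j-i)]\,1\{X_{(i)}+X_{(j)}>2t\}-\sum_ia_n(i),\tag{3.1}$$
as one sees by comparing jumps (Bauer, 1972). We use the right side to define $S_n$ everywhere.

An *R-estimator* is any estimator lying between $\sup\{t:S_n(t)>0\}$ and $\inf\{t:S_n(t)<0\}$. The one efficient at $F_0$, denoted $T^R$, has
$$a_n(i)=J(i/(n+1)),\qquad J=\psi_0\circ q_0.$$

**THEOREM 3.** Assume A) and C). Let $T_n$ be an R-estimator with any such scores, or any estimator whose value is always a Walsh average. Then for every loss,
$$\underline R(T,\ell)\ge\sup_{h>0}E\ell(\sigma_0|g_h(Z)|).$$

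*Proof.* By monotone convergence we may assume that $\ell$ is bounded.

First choose a symmetric $F$, with $I(F)$ arbitrarily close to $I_0$, such that every sufficiently small bounded displacement of a variable with law $F$ has its law in $\mathcal P_{\varepsilon,\delta}(G)$. If $\varepsilon=0$, such an $F$ is given by C). If $\varepsilon>0$, take $F=(1-\tau)F_0+\tau\tilde G$ with $\tau$ small, where $\tilde G$ is a normal convolution of $G$ satisfying $\sup|\tilde G-G|\le\varepsilon/2$. This $F$ is uniformly continuous and lies in $\mathcal P_{\varepsilon-\tau\varepsilon/2,\delta}(G)$, and convexity controls $I(F)$. Put $\sigma=I(F)^{-1/2}$.

Fix $h>0$ and an integer $m$, and let $\theta_j=jh/\sqrt n$ for $|j|\le m$. Draw $Y_i$ from $F(\cdot-\theta_j)$, and set
$$X_i=g_{2h/\sqrt n}(Y_i)+V_i/n,\tag{3.2}$$
where the $V_i$ are independent with a smooth symmetric density supported in $[-1,1]$. The rounding grid is symmetric about every $\theta_j$. So for large $n$, the law of $X_i-\theta_j$ belongs to $\mathcal S$. All Walsh averages lie within $1/n$ of $(h/\sqrt n)\mathbb Z$.

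An R-estimator can lie in a gap between these small intervals only if $S_n$ vanishes at the midpoint $t$ of the gap. For each fixed gap this has probability tending to zero, by the argument of Erdős (1945). Condition on all $|X_i-\theta_j|$, and on the signs of those not exceeding $|t-\theta_j|$. By (3.1), $S_n(t)$ is strictly increasing in each of the $n'$ remaining signs. Its zeros form an antichain, which has probability $O(n'^{-1/2})$ by Sperner's theorem, and $n'\to\infty$ in probability.

Moving $T_n$ into $[\theta_{-m},\theta_m]$ does not increase its loss. Up to $o(1)$ in risk, then, $T_n$ is a randomized rule based on the $Y_i$ which selects one of the $\theta_k$. By local asymptotic normality, the Bayes risk of this finite problem under the uniform prior tends to that of the normal shift problem (van der Vaart, 1998, Chapters 7–9). With $\varphi_\sigma$ the $N(0,\sigma^2)$ density, the limit is
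$$\frac1{2m+1}\int\min_{|k|\le m}\sum_{|j|\le m}\ell(|k-j|h)\,\varphi_\sigma(z-jh)\,dz.$$
Since $\ell$ is bounded, its lower limit as $m\to\infty$ is at least
$$\int_{-h/2}^{h/2}\min_{k\in\mathbb Z}\sum_{j\in\mathbb Z}\ell(|k-j|h)\,\varphi_\sigma(z-jh)\,dz.$$
This is the integer-mean problem of Hammersley (1950). For $|z|\le h/2$ the weights decrease with $|j|$, so $k=0$ is optimal by rearrangement. The integral therefore equals $E\ell(|g_h(\sigma Z)|)$. Let $\sigma\to\sigma_0$ and maximize over $h$. □

For the upper bound we need a version of the variance inequality of Collins and Wiens which survives weak limits. The use of the Cauchy–Schwarz inequality below is in the spirit of Gastwirth and Wolff (1968).

**LEMMA 2.** Assume A) and B). Let $F_n\in\mathcal S$, and suppose that the quantile functions $q_n$ of $|X|$ converge at continuity points to $q:(0,1)\to[0,\infty]$. Let $B<I_0$. Then there are $\lambda>0$, continuity points $u_0<\dots<u_m$ at which $q$ is finite, and constants $\gamma_k\geq 0$ with $J'\ge\gamma_k$ a.e. on $[u_{k-1},u_k]$, such that
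$$\sum_{k=1}^m\frac{\gamma_k(u_k-u_{k-1})^2}{q(u_k)-q(u_{k-1})+\lambda}>B.$$

*Proof.* For $w<1$ in $H_0([x_1,x_2])$, assumption B) gives $q_n(w)\le q_0(w)$, and so $q(w-)\le q_0(w)$. Thus $q$ is finite below $u^*=H_0(x_2)$. Above $u^*$ we have $J'=0$, and all integrals in $u$ will be over $(0,u^*)$.

Put $K=J'/q_0'^2=2(\psi_0'f_0)\circ q_0$. By B), $K(u)=\mu((u,1))$ for a measure $\mu$ carried by the points $w$ above. With $q'$ the a.e. derivative,
$$\int Kq'\le\int q(w-)\,d\mu(w)\le\int q_0\,d\mu=\int Kq_0'=I_0.$$
Also $\int(J'K)^{1/2}=\int\psi_0'\circ q_0=I_0$. The Cauchy–Schwarz inequality gives $\int J'/q'\ge I_0$, with the convention $0/0=0$.

Take partitions by continuity points which exhaust $(0,u^*)$ and have mesh tending to zero. Let $\gamma_k$ be the essential infimum of $J'$ on the $k$th interval. These infima tend a.e. to $J'$, and the difference quotients of $q$ tend a.e. to $q'$. Apply Fatou's lemma, and then take $\lambda$ small. □

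**THEOREM 4.** Under A)–C):

i) $R(T^R,x^2)=\kappa/I(F_0)$, and every estimator in Theorem 3 has $\underline R(T,x^2)\ge\kappa/I(F_0)$.

ii) $T^R$ is uniformly minimax for every concave loss.

iii) If $\alpha>1$, no estimator in Theorem 3 is uniformly minimax for the loss $x^\alpha$.

*Proof.* We show that for every bounded loss and every $\sigma>\sigma_0$,
$$\overline R(T^R,\ell)\le\sup_{N\in\mathcal N}E\ell(\sigma g(|Z|)).\tag{3.3}$$
Parts i) and ii) then follow from Theorems 1 and 3 and (1.2), on letting $\sigma\downarrow\sigma_0$.

*Reduction to fixed absolute values.* Take $\theta=0$ and a sequence $F_n$ along which the upper limit is approached. By Helly's theorem we may assume $q_n\to q$. Apply Lemma 2 with $B=\sqrt{I_0}/\sigma$.

Let $Y_1<\dots<Y_n$ be the ordered $|X_i|$, and form the blocks
$$C_k=\{i:u_{k-1}<i/(n+1)\le u_k\}.$$
Let $n_k$ be the size of $C_k$, and $\Gamma_k$ the range of the corresponding $Y_i$. Then $\Gamma_k\to q(u_k)-q(u_{k-1})$ in probability. With probability tending to one we can therefore choose $L_k\ge\Gamma_k+\lambda$ so that
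$$\sum_k\gamma_k(n_k/n)^2/L_k=B.\tag{3.4}$$
Given the $Y_i$, the signs are independent and fair, and almost surely the Walsh averages are distinct for every choice of signs. It suffices to bound the conditional risk along an arbitrary sequence of such configurations satisfying (3.4).

*The pair count.* For $s>0$ write $h=2\sigma s/\sqrt n$, and define
$$N_n(s)=\frac1{4\sqrt{I_0}\,n^{3/2}}\sum_k\gamma_k\,\#\{(i,j)\in C_k^2:|Y_i-Y_j|<h\}.$$
Place the points of block $k$ on a circle of length $L_k$. Let $\nu_k$ be their counting measure, and $\chi_k$ a periodic primitive of $\nu_k-(n_k/L_k)\,dx$. For $h<\lambda$,
$$\sum_{i,j\in C_k}(h-|Y_i-Y_j|)_+=\int_0^{L_k}\nu_k((x,x+h])^2dx=\frac{n_k^2h^2}{L_k}+\|\chi_k(\cdot+h)-\chi_k\|^2,$$
where the norm is that of $L^2$ on the circle. By (3.4), for $h<\lambda$,
$$2\int_0^sN_n=s^2+v_n(s),\qquad v_n(s):=\frac1{4\sigma\sqrt{I_0}\,n}\sum_k\gamma_k\|\chi_k(\cdot+h)-\chi_k\|^2.$$

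Any function of the form $w(t)=\|\chi(\cdot+t)-\chi\|^2$ satisfies $w(2t)\le4w(t)$ and
$$w(t+b)+w(t-b)-2w(t)=2\langle\chi(\cdot+t+b)-\chi(\cdot+t),\ \chi(\cdot+b)-\chi\rangle\ge-2w(b).$$
So $v_n$ satisfies (2.1), and $v_n(2s)\le4v_n(s)$. Along a subsequence, one of two cases occurs. If $v_n(1)$ is bounded, the $N_n$ are locally bounded, and we may assume that they converge at continuity points to some $N\in\mathcal N$. If $v_n(1)\to\infty$, then $N_n(s)\to\infty$ for every $s>0$, and we put $N=\infty$.

*The rank statistic.* Consider $i<j$ in $C_k$, with $Y_j-Y_i<h$ and with signs $-$ and $+$ respectively. Their Walsh average lies in $(0,h/2)$. The number of observations in $[-Y_i,Y_j]$ is between $i+1$ and $j$. So by (3.1), $S_n$ drops there by at least $2\gamma_k/(n+1)$. If $\Theta$ counts these pairs with weights $\gamma_k$, then
$$S_n(0)-S_n(h/2)\ge\frac{2\Theta}{n+1},\qquad E\Theta=\tfrac12\sqrt{I_0}\,n^{3/2}N_n(s)-O(n).$$
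Each pair shares an index with fewer than $2n$ pairs, so $\operatorname{Var}\Theta=O(nE\Theta)$. Since $N_n(s)\ge s/2$, it follows that $\Theta/E\Theta\to1$ in probability.

As $J$ is monotone with $\int J^2=I_0$, the variable $S_n(0)/\sqrt{nI_0}$ is asymptotically standard normal. The event $T_n^R>h/2$ implies $S_n(h/2)\ge0$. By symmetry, at continuity points of $N$,
$$\limsup P(\sqrt n|T_n^R|>\sigma s\mid Y)\le2\bar\Phi(N(s)).\tag{3.5}$$
The right side is zero if $N=\infty$, and is otherwise at most $P(g(|Z|)\ge s)$. Integration with respect to $d\ell(\sigma s)$ gives (3.3).

*Powers greater than one.* For iii), it suffices by Theorem 3 to show that $E|g_h(Z)|^\alpha>E|Z|^\alpha$ for small $h$. By convexity there is $c_\alpha>0$ such that, for $h\le1$,
$$\int_0^\infty(g_h^\alpha-z^\alpha)p\ge\alpha\int_0^\infty z^{\alpha-1}(g_h-z)p+c_\alpha\int_1^2d_h^2=\frac\alpha2\int_0^\infty d_h^2\,(z^{\alpha-1}p)'+c_\alpha\int_1^2d_h^2.$$
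The bounded periodic functions $d_h^2/h^2$ converge weakly to $1/12$. Since $\alpha>1$, the function $(z^{\alpha-1}p)'$ is integrable with integral zero. The right side is therefore $c_\alpha h^2/12+o(h^2)$. □

The next result removes the excess risk by jittering, a device used for quantiles of discrete data by Machado and Santos Silva (2005).

**THEOREM 5.** Assume A) and B). Let $V_i$ be uniform on $[-1,1]$, independent of each other and of the data. Let $\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$. Then $T^R$, computed from the values $X_i+\tau_nV_i$, is uniformly minimax for every loss.

*Proof.* The noise does not change the limit $q$, so the argument leading to (3.5) applies to the perturbed sample. It suffices to show that $N_n(s)\ge s-o_P(1)$.

Fix an integer $M$. Cover $[0,q(u_m)+1]$ by $O(\sqrt n)$ cells of width $h/M$, and let $m_c$ be the number of $Y_i$ in cell $c$. The perturbed density has total variation at most $1/\tau_n$. Hence
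$$E\sum_c|m_{c+1}-m_c|\le O(nh/\tau_n)+2\sum_c(Em_c)^{1/2}=o(n).$$
In particular $\max m_c=o_P(n)$. So the counts $m_{k,c}$ from a single block also have total variation $o_P(n)$.

Put $m^*_{k,c}=\min_{|e|<M}m_{k,c+e}$. Then $\sum_cm^*_{k,c}=n_k-o_P(n)$, and at most $ML_k/h$ terms are non-zero. The number of ordered pairs in block $k$ at distance less than $h$ is at least
$$(2M-1)\sum_c(m^*_{k,c})^2\ge\frac{(2M-1)h}{ML_k}\,(n_k-o_P(n))^2.$$
By (3.4), $N_n(s)\ge(1-1/(2M))s-o_P(1)$. Let $M\to\infty$. □

**COROLLARY 1.** Let $G=\Phi$. There is an L-estimator $T^L$ such that, for all sufficiently small $\varepsilon+\delta>0$,
$$\overline R(T^L,x^2)\le1.1<\kappa\le\underline R(T,x^2)$$
for every estimator $T$ in Theorem 3.

*Proof.* The last inequality follows from $I_0\le I(\Phi)=1$. Take a Lipschitz probability density $m\le1.04$, symmetric about $\frac12$ and with compact support in $(0,1)$. Put $T_n^L=\int m\hat F_n^{-1}$, where $\hat F_n$ is the empirical distribution function.

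For $\theta=0$ and small $\varepsilon+\delta$, integration by parts gives, uniformly over $\mathcal S$,
$$T_n^L=-\int m(F)(\hat F_n-F)\,dx+O_P(1/n).$$
Indeed, when $\sup|\hat F_n-F|$ is small, the remainder is an integral of $O((\hat F_n-F)^2)$ over a fixed bounded interval. The leading term has mean zero, and $n$ times its variance is
$$\iint[F(x\wedge y)-F(x)F(y)]\,m(F(x))\,m(F(y))\,dx\,dy.$$
As $\varepsilon+\delta\to0$, this tends uniformly to its value at $\Phi$, which is at most $1.04^2<1.1$. □

**Remarks:**

1. The error distributions in (3.2) have smooth densities. The variance inequality of Collins and Wiens applies to each of them separately, so there is no conflict with their theorem.

2. For squared error, the least favourable rounding unit is about $4.7\sigma_0/\sqrt n$. It tends to zero, which explains why the same constant $\kappa$ appears however small the neighbourhood is.

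3. Theorem 3 requires no equivariance. It also covers rank estimators with data-dependent scores, provided that they return a Walsh average.

## TABLE I: BOUNDS FOR THE TERMS IN (2.11)

| Range of $b$ | $U(a)$ less than | $\min\{.06,4\bar\Phi(b)\}$ at least | $\rho(b)$ at least | $\Psi$ less than |
|---|---|---|---|---|
| $[1.76,\,1.92]$ | 1.3532 | .06 | .360 | 1.3316 |
| $[1.92,\,2.00]$ | 1.3596 | .06 | .465 | 1.3317 |
| $[2.00,\,2.17]$ | 1.3630 | .06 | .516 | 1.3321 |
| $[2.17,\,2.24]$ | 1.3630 | .05 | .616 | 1.3322 |

The first two bounds on $U(a)$ come from $U(2.04)$ and $U(2.12)$. In each row, $\rho$ is evaluated at the left endpoint and $\bar\Phi$ at the right endpoint.
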